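\documentclass[a4paper,10pt]{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\range}{Ran}
\DeclareMathOperator{\domain}{dom}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title[Source conditions of arbitrary order]{Source Conditions of Arbitrary Order
for non-quadratic Tikhonov Regularisation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{47A52; 49N45; 65J20}
\keywords{Inverse problems; Tikhonov regularisation; source conditions;
saturation; discrepancy principle}

\begin{abstract}
Grasmair has derived convergence rates for convex Tikhonov regularisation
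from the condition that a subgradient at the solution lies in the range of
$(F^*F)^\nu$ with $0<\nu\le 1$. We extend these rates to all $\nu>0$, using a
parameter choice that does not depend on $\nu$. To that end, the norm of the
residual is replaced by the largest of its norms in dyadic spectral bands.
We show that the rates are optimal among all reconstruction methods, and that
they are out of reach for the standard functional and for Bregman iteration
if $\nu>1$. The rates also hold in Banach spaces with a suitable decomposition
and, for $\nu>1/2$ and $2$-convex regularisation terms, extend to non-linear
operators with Lipschitz continuous derivative.
\end{abstract}

\maketitle

\section{Introduction}

The accuracy of quadratic regularisation methods is well understood for
solutions of any smoothness. If the solution $u^\dagger$ of a linear equation
$Fu=v^\dagger$ on Hilbert spaces lies in the range of $(F^*F)^\nu$, then it can
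be recovered from data $v^\delta$ with noise level $\delta$ up to an error of
order $\delta^{2\nu/(2\nu+1)}$, however large $\nu$ is (see~\cite{EHN}).
Much less is known for regularisation with a general convex term $\Reg$, the
standard example of which is the Tikhonov method
\begin{equation}\label{eq:func}
u_\alpha^\delta\in\argmin_u\Bigl(\frac12\norm{Fu-v^\delta}^2+\alpha\Reg(u)\Bigr).
\end{equation}

Burger and Osher~\cite{BurOsh} proved that the error of~\eqref{eq:func} in the
Bregman distance is of order $\delta$ if $\partial\Reg(u^\dagger)$ meets the
range of $F^*$. Slower rates are usually derived from variational
inequalities, which go back to~\cite{HKPS}; converse results for these are
found in~\cite{Fle,Mil}. Faster rates up to the order $\delta^{4/3}$ were
obtained in~\cite{Hei,Neu09,NHHKT,Gra13}, in part also for non-linear
operators. Sprung and Hohage~\cite{SprHoh} went beyond this order by means of
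Bregman iteration and a variational source condition of third order. For
particular Besov norm penalties and finitely smoothing operators, rates
without saturation are known from~\cite{HohMil}.

Our starting point is the article~\cite{Gra20} by Grasmair, which works with
the direct analogue
\begin{equation}\label{eq:source}
\xi^\dagger\in\partial\Reg(u^\dagger)\cap\range(F^*F)^\nu
\end{equation}
of the classical source condition. Let $\Reg$ be locally $p$-convex and
locally $q$-coconvex (see Definition~\ref{de:convex}), where the value $\infty$
of either exponent means that the respective assumption is absent, and let
\begin{equation}\label{eq:kappa}
\kappa(\nu):=
\begin{cases}
\dfrac{2\nu p}{p-1+2\nu}&\text{ if }0<\nu\le 1/2,\\[2ex]
\dfrac{2\nu q}{1+2\nu(q-1)}&\text{ if }\nu\ge 1/2.
\end{cases}
\end{equation}
For $p=\infty$ and $q=\infty$ these fractions are read as $2\nu$ and $1$,
respectively. The main theorem of~\cite{Gra20} states that~\eqref{eq:func}
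converges with order $\delta^{\kappa(\nu)}$ in the Bregman distance, provided
that $0<\nu\le1$ and that $\alpha$ is a suitable power of $\delta$ depending on
$\nu$. It is natural to ask whether an exponent $\nu>1$
in~\eqref{eq:source} allows for better reconstructions, whether $\nu$ has to be
known, and whether the exponents~\eqref{eq:kappa} are optimal. In addition,
the extensions to Banach spaces and to non-linear operators are posed as open
problems in~\cite{Gra20}.

\subsection{Summary of results}

We keep the regularisation term, but measure the residual in a different norm.
Denote by $Q_0$ the spectral projection of $(FF^*)^{1/2}$ for the interval
$(1/2,\infty)$, by $Q_j$, $j\ge1$, the one for $(2^{-j-1},2^{-j}]$, and let
$Q_{\ge N}:=I-\sum_{j<N}Q_j$. We define
\begin{equation}\label{eq:norm}
\norm{v}_N:=\max\bigl\{\norm{Q_0v},\dots,\norm{Q_{N-1}v},\norm{Q_{\ge N}v}\bigr\},
\end{equation}
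which for $N=0$ is the original norm. We then use~\eqref{eq:func} with this norm
and with the discrepancy principle. In constrained form, this is the convex
problem
\begin{equation}\label{eq:method}
u^\delta\in\argmin\bigl\{\Reg(u):\norm{Fu-v^\delta}_N\le\tau\delta\bigr\}
\end{equation}
with some fixed $\tau>1$. The following statement collects
Theorems~\ref{th:low}, \ref{th:high}, \ref{th:lower}, and~\ref{th:saturation}
in the case of Hilbert spaces. The notation is explained in
Section~\ref{se:prel}.

\begin{theorem}\label{th:main}
Let $\Reg$ be locally $p$-convex and locally $q$-coconvex with
$1\le p,q\le\infty$, and let~\eqref{eq:source} hold for some $0<\nu<\infty$.
\begin{itemize}
\item Every solution $u^\delta$ of~\eqref{eq:method}, together with the
subgradient $\xi^\delta$ from its optimality condition, satisfies
\[
\D^{\rm sym}_{\xi^\delta,\xi^\dagger}(u^\delta,u^\dagger)\lesssim\delta^{\kappa(\nu)}
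\qquad\text{ for }\qquad N=\bigl\lceil q^{-1}\log_2(1/\delta)\bigr\rceil.
\]
\item If $\nu\ne1/2$, the same rate holds for
$N=\lceil\log_2(1/\delta)\rceil$, that is, for a method that depends on none
of the numbers $\nu$, $p$, and $q$.
\item If $2\le p,q<\infty$, no reconstruction method guarantees a larger
exponent than $\kappa(\nu)$ under these assumptions.
\item If $2\le p,q<\infty$, no method that is invariant under equivalent
changes of the inner product on the solution space guarantees a larger
exponent than $\kappa(1)$, even if~\eqref{eq:source} holds for all $\nu$.
\end{itemize}
\end{theorem}

Thus a single method attains all three rates of~\cite{Gra20} and continues them
past $\nu=1$. For $q=2$, the exponent tends to $2$ as $\nu\to\infty$ instead of
stopping at $4/3$. We stress that the new rates concern~\eqref{eq:method} and
not~\eqref{eq:func}. By the last assertion, which covers both~\eqref{eq:func}
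and Bregman iteration, such a change of the method cannot be avoided.

The upper bounds are proved in Banach spaces with a suitable decomposition of
the data space. For $p=q=2$ we also characterise the solutions for which they
hold (Theorem~\ref{th:converse}). Finally, Theorem~\ref{th:nonlinear} gives the
rate $\delta^{\kappa(\nu)}$ for non-linear operators and all $\nu>1/2$.

Constraints of maximum type on the residual are well known in statistics,
see~\cite{Don,FMM,AlaMun}, and separate parameters for spectral windows have
been used for quadratic regularisation in~\cite{CEO}. Our main estimate can be
seen as a dual counterpart of the splitting of $\ell^1$-type penalties into low
and high frequencies in~\cite[Prop.~3.1]{HohMil}. To our knowledge, it has not
been observed before that a similarity term of this kind removes the
saturation under~\eqref{eq:source} for general convex regularisation terms.

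\section{Mathematical preliminaries}\label{se:prel}

All spaces are real. Let $U$ be a reflexive Banach space, $V$ a Banach space,
and $F\colon U\to V$ bounded and linear. The functional
$\Reg\colon U\to[0,+\infty]$ is assumed to be convex, lower semi-continuous, and
coercive. We fix $u^\dagger\in U$ and $\xi^\dagger\in\partial\Reg(u^\dagger)$,
write $v^\dagger=Fu^\dagger$, and consider data with
$\norm{v^\delta-v^\dagger}\le\delta<1$. For $\xi\in\partial\Reg(u)$ and
$\tilde\xi\in\partial\Reg(\tilde u)$, the Bregman distance and its symmetric
version are
\begin{align*}
\D_\xi(\tilde u,u)&:=\Reg(\tilde u)-\Reg(u)-\langle\xi,\tilde u-u\rangle,\\
\D^{\rm sym}_{\tilde\xi,\xi}(\tilde u,u)&:=\D_\xi(\tilde u,u)+\D_{\tilde\xi}(u,\tilde u)
=\langle\tilde\xi-\xi,\tilde u-u\rangle.
\end{align*}
Error estimates written with $\lesssim$ hold for all sufficiently small
$\delta$, with a constant that is independent of $\delta$, $v^\delta$, $N$, and
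the choice of the minimiser. The conjugate exponent of $q$ is denoted by $q_*$.
We recall the two notions of convexity from~\cite{Gra20}.

\begin{definition}\label{de:convex}
Let $1\le p,q<\infty$. The functional $\Reg$ is \emph{locally $p$-convex}, if
for every $u\in\domain\partial\Reg$ and every bounded set $S$ there is $C$
with
\[
\norm{\tilde u-u}^p\le C\,\D_\xi(\tilde u,u)
\qquad\text{ for all }\tilde u\in S,\ \xi\in\partial\Reg(u).
\]
It is \emph{locally $q$-coconvex}, if for every bounded set $S$ there is $C$ with
\[
\norm{\tilde\xi-\xi}^q\le C\,\D^{\rm sym}_{\tilde\xi,\xi}(\tilde u,u)
\qquad\text{ for all }u,\tilde u\in S,\ \xi\in\partial\Reg(u),\
\tilde\xi\in\partial\Reg(\tilde u).
\]
Every $\Reg$ is regarded as locally $\infty$-convex and locally
$\infty$-coconvex.
\end{definition}

\subsection{Bands and source conditions}

Given projections $Q_0,Q_1,\dots$, we write $Q_{<J}:=\sum_{j<J}Q_j$ and
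$Q_{\ge J}:=I-Q_{<J}$.

\begin{definition}\label{de:bands}
A \emph{band system} for $F$ consists of linear projections $Q_j$ on $V$ with
$Q_iQ_j=0$ for $i\ne j$ and of linear operators $G_j\colon V\to U$, such that,
for some $\gamma>0$ and all $j\ge0$,
\begin{gather}
\norm{Q_j}\le1,\qquad\norm{Q_{\ge j}}\le1,\label{eq:B1}\\
FG_j=Q_j,\qquad\norm{G_j}\le\gamma2^j,\qquad\norm{Q_jF}\le\gamma2^{-j}.\label{eq:B2}
\end{gather}
For $\nu>0$, $\nu\neq1/2$, we say that $\xi^\dagger$ satisfies the
\emph{source condition of order $\nu$}, if there are $\rho>0$ and
$\omega_j\in V^*$ with
\begin{equation}\label{eq:bandsource}
\xi^\dagger=\sum_{j\ge0}F^*Q_j^*\omega_j
\qquad\text{ and }\qquad\norm{\omega_j}\le\rho\,2^{(1-2\nu)j}.
\end{equation}
The source condition of order $1/2$ is the condition $\xi^\dagger\in\range F^*$.
\end{definition}

The series in~\eqref{eq:bandsource} converges absolutely because
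of~\eqref{eq:B2}.

\begin{remark}\label{re:renorm}
If the projections $Q_j$ and $Q_{\ge j}$ are merely uniformly bounded,
then~\eqref{eq:B1} holds for the equivalent norm
$\sup_j\max\{\norm{Q_jv},\norm{Q_{\ge j}v}\}$ on $V$. Indeed, the product of two
of these projections is again one of them, or zero.
\end{remark}

In Hilbert spaces, a band system always exists. Let $I_0:=(1/2,\infty)$ and
$I_j:=(2^{-j-1},2^{-j}]$ for $j\ge1$. Denote by $Q_j$ and $P_j$ the spectral
projections of $(FF^*)^{1/2}$ and $(F^*F)^{1/2}$ for $I_j$, and let
$G_j:=F^*g_j(FF^*)$, where $g_j(\lambda)=1/\lambda$ if $\sqrt\lambda\in I_j$ and
$g_j(\lambda)=0$ else. We refer to these operators as the \emph{spectral bands}
of $F$.

\begin{lemma}\label{le:spectral}
Let $U$ and $V$ be Hilbert spaces. Then the spectral bands form a band system,
and~\eqref{eq:source} implies the source condition of order $\nu$.
For $\nu\ne1/2$, the latter already follows from the weaker condition
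\begin{equation}\label{eq:tail}
\sup_{j\ge0}4^{\nu j}\norm{P_{\ge j}\xi^\dagger}<\infty.
\end{equation}
\end{lemma}

\begin{proof}
The projections are orthogonal. The spectral theorem and the identity
$Fg(F^*F)=g(FF^*)F$ for bounded Borel functions $g$ yield
\begin{equation}\label{eq:spectral}
\begin{gathered}
Q_jF=FP_j,\qquad FG_j=Q_j,\qquad G_jF=P_j,\qquad G_j=P_jG_j=G_jQ_j,\\
\norm{G_j}\le2^{j+1},\qquad\text{ and }\qquad
\norm{Q_{\ge j}F}\le2^{-j}\ \text{ if }j\ge1.
\end{gathered}
\end{equation}
Hence we have a band system with $\gamma=\max\{2,\norm F\}$.
If $\xi^\dagger=(F^*F)^\nu w$, then
$\norm{P_{\ge j}\xi^\dagger}\le4^{-\nu j}\norm w$ for $j\ge1$, which
gives~\eqref{eq:tail}. If~\eqref{eq:tail} holds, then
$\xi^\dagger=\sum_jP_j\xi^\dagger$, and $\omega_j:=G_j^*\xi^\dagger$ satisfies
$F^*Q_j\omega_j=P_j\xi^\dagger$ and
$\norm{\omega_j}\le2^{j+1}\norm{P_j\xi^\dagger}$. This
proves~\eqref{eq:bandsource}. For $\nu=1/2$ we use that
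$\range(F^*F)^{1/2}=\range F^*$.
\end{proof}

From now on we fix a band system, which is the spectral one whenever Hilbert
spaces are assumed, and define $\norm{\cdot}_N$ by~\eqref{eq:norm}.
Since $Q_j=Q_jQ_{\ge N}$ for $j\ge N$, we have
\begin{equation}\label{eq:compare}
\sup_{j\ge0}\norm{Q_jv}\le\norm v_N\le\norm v
\qquad\text{ and }\qquad
\norm{Q_{\ge J}v}\le(N-J+1)\norm v_N
\end{equation}
for $0\le J\le N$. For the same $J$, the definition shows that
\begin{equation}\label{eq:splice}
\norm{Q_{<J}v+Q_{\ge J}w}_N\le\max\bigl\{\norm v_N,\norm w_N\bigr\}
\qquad\text{ for all }v,w\in V.
\end{equation}
This last property is the reason for the choice of the norm.

\subsection{Existence and optimality conditions}

Let $\tau>1$ be fixed and denote
\[
K_r:=\bigl\{u\in U:\norm{Fu-v^\delta}_N\le r\bigr\}.
\]

\begin{definition}
A pair $(u^\delta,\xi^\delta)$ with $\xi^\delta\in\partial\Reg(u^\delta)$ is a
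\emph{regularised solution}, if there exists $r\in[\delta,\tau\delta]$ such that
\begin{equation}\label{eq:VI}
u^\delta\in K_r\qquad\text{ and }\qquad
\langle\xi^\delta,z-u^\delta\rangle\ge0\quad\text{ for all }z\in K_r.
\end{equation}
\end{definition}

\begin{lemma}\label{le:exist}
Problem~\eqref{eq:method} has a solution, and each solution is the first
component of a regularised solution. The latter is also true for each minimiser
$u^\delta$ of a Tikhonov functional
\begin{equation}\label{eq:tikh}
\frac12\norm{Fu-v^\delta}_N^2+\alpha\Reg(u),\qquad\alpha>0,
\end{equation}
that satisfies the discrepancy principle
$\delta\le\norm{Fu^\delta-v^\delta}_N\le\tau\delta$.
\end{lemma}

\begin{proof}
The set $K_{\tau\delta}$ is closed and convex, and by~\eqref{eq:compare} it
contains $u^\dagger$ in its interior. Existence thus follows from the direct
method. We now use the sum rule $\partial(\Reg+g)=\partial\Reg+\partial g$,
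which holds for every convex, lower semi-continuous $g$ that is finite and
continuous at $u^\dagger$. If $g$ is the indicator function of $K_{\tau\delta}$,
it yields~\eqref{eq:VI} with $r=\tau\delta$. For
$g(u)=\frac12\norm{Fu-v^\delta}_N^2$ it yields
$\xi^\delta\in\partial\Reg(u^\delta)$ with
$-\alpha\xi^\delta\in\partial g(u^\delta)$. With
$r=\norm{Fu^\delta-v^\delta}_N$ we then have
$\alpha\langle\xi^\delta,z-u^\delta\rangle\ge g(u^\delta)-g(z)\ge0$ for
$z\in K_r$.
\end{proof}

\begin{remark}
As $u^\dagger$ is strictly feasible, the Lagrange multiplier rule applies
to~\eqref{eq:method}. A solution therefore either minimises $\Reg$ on all of
$U$, which corresponds to $\alpha=\infty$, or minimises~\eqref{eq:tikh} for some
$\alpha>0$ and has residual $\tau\delta$. If one treats the $N+1$ constraints
separately, one obtains instead a Tikhonov functional with one squared residual
and one non-negative weight for each band.
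\end{remark}

For a regularised solution we abbreviate
\[
e:=u^\delta-u^\dagger\qquad\text{ and }\qquad
D:=\D^{\rm sym}_{\xi^\delta,\xi^\dagger}(u^\delta,u^\dagger).
\]
Inserting $z=u^\dagger$ in~\eqref{eq:VI} shows that
$\Reg(u^\delta)\le\Reg(u^\dagger)$. By coercivity, all $u^\delta$ thus lie in a
fixed bounded set. If $\Reg$ is locally $p$-convex and locally $q$-coconvex, we
obtain a constant $c$ such that
\begin{equation}\label{eq:pq}
\norm e\le c\,D^{1/p}\qquad\text{ and, if }q<\infty,\qquad
\norm{\xi^\delta-\xi^\dagger}\le c\,D^{1/q}.
\end{equation}
For $p=\infty$, the first inequality means $\norm e\le c$. Moreover,
\begin{equation}\label{eq:res}
\norm{Fe}_N\le(\tau+1)\delta.
\end{equation}

\subsection{A splicing inequality}

The error estimates rest on a comparison of $u^\delta$ with an element whose
image agrees with $Fu^\delta$ in the first $J$ bands and with $Fu^\dagger$ in
the remaining ones. The index $J$ does not enter the method and can therefore be
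adapted to the unknown smoothness.

\begin{lemma}\label{le:splice}
For every regularised solution and every $0\le J\le N$ there exists
$e_J\in U$ with $Fe_J=Q_{\ge J}Fe$ and
\begin{equation}\label{eq:key}
D\le\gamma(\tau+1)(2^J-1)\,\delta\,\norm{\xi^\delta-\xi^\dagger}
+\lvert\langle\xi^\dagger,e_J\rangle\rvert.
\end{equation}
If~\eqref{eq:bandsource} holds, then
\begin{equation}\label{eq:key2}
\lvert\langle\xi^\dagger,e_J\rangle\rvert
\le\rho\sum_{j\ge J}2^{(1-2\nu)j}
\min\bigl\{(\tau+1)\delta,\ \gamma2^{-j}\norm e\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $h:=\sum_{j<J}G_jQ_jFe$ and $e_J:=e-h$. By~\eqref{eq:B2}
and~\eqref{eq:res},
\[
Fh=Q_{<J}Fe\qquad\text{ and }\qquad\norm h\le\gamma(\tau+1)(2^J-1)\delta.
\]
In particular, $Fe_J=Q_{\ge J}Fe$. The element $z:=u^\dagger+h$ satisfies
\[
Fz-v^\delta=Q_{<J}(Fu^\delta-v^\delta)+Q_{\ge J}(v^\dagger-v^\delta),
\]
and hence $z\in K_r$ by~\eqref{eq:splice}. As $z-u^\delta=-e_J$, we obtain
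from~\eqref{eq:VI} that $\langle\xi^\delta,e_J\rangle\le0$. Therefore
\[
D=\langle\xi^\delta-\xi^\dagger,h\rangle+\langle\xi^\delta-\xi^\dagger,e_J\rangle
\le\norm{\xi^\delta-\xi^\dagger}\norm h-\langle\xi^\dagger,e_J\rangle,
\]
which gives~\eqref{eq:key}. Under~\eqref{eq:bandsource} we have
$\langle\xi^\dagger,e_J\rangle=\sum_{j\ge J}\langle\omega_j,Q_jFe\rangle$.
Here $\norm{Q_jFe}$ is at most $(\tau+1)\delta$ by~\eqref{eq:compare}
and~\eqref{eq:res}, and at most $\gamma2^{-j}\norm e$ by~\eqref{eq:B2}.
\end{proof}

\section{Basic convergence rates}

We begin with the range $\nu<1/2$, in which the number of bands plays no role.

\begin{theorem}\label{th:low}
Let $\Reg$ be locally $p$-convex with $1\le p\le\infty$, and let $\xi^\dagger$
satisfy the source condition of order $0<\nu<1/2$. Then, for any choice of
$N\ge0$, the regularised solutions satisfy
\[
\D^{\rm sym}_{\xi^\delta,\xi^\dagger}(u^\delta,u^\dagger)\lesssim\delta^{\kappa(\nu)}.
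\]
\end{theorem}

\begin{proof}
We may assume that $D>0$, and thus $e\neq0$. We apply Lemma~\ref{le:splice} with
$J=0$ and split the sum in~\eqref{eq:key2} at $2^j=\norm e/\delta$. Both parts
are geometric, and we obtain
\[
D\lesssim\delta\sum_{2^j\le\norm e/\delta}2^{(1-2\nu)j}
+\norm e\sum_{2^j>\norm e/\delta}2^{-2\nu j}
\lesssim\delta^{2\nu}\norm e^{1-2\nu}.
\]
With~\eqref{eq:pq} it follows that $D^{1-(1-2\nu)/p}\lesssim\delta^{2\nu}$,
which is the assertion.
\end{proof}

\begin{remark}
For $N=0$, this concerns the standard functional~\eqref{eq:func} with the
discrepancy principle, and the argument is close to the verification of
variational source conditions in~\cite{WSH}. What matters here is that these
rates are not lost when bands are added.
\end{remark}

\section{Higher order rates}

For $\nu\ge1/2$ we use Lemma~\ref{le:splice} with an index $J$ that grows as
$\delta\to0$. This requires sufficiently many bands. We denote
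\[
N_q(\delta):=\bigl\lceil q^{-1}\log_2(1/\delta)\bigr\rceil,\qquad N_\infty(\delta):=0.
\]

\begin{theorem}\label{th:high}
Let $\Reg$ be locally $q$-coconvex with $1\le q\le\infty$, and let $\xi^\dagger$
satisfy the source condition of order $1/2\le\nu<\infty$. Let $N\ge N_q(\delta)$,
with equality in the case $\nu=1/2$. Then the regularised solutions satisfy
\[
\D^{\rm sym}_{\xi^\delta,\xi^\dagger}(u^\delta,u^\dagger)\lesssim\delta^{\kappa(\nu)}.
\]
\end{theorem}

\begin{proof}
Write $\kappa=\kappa(\nu)$. Uniformly in $0\le J\le N$ we have
\begin{equation}\label{eq:hightail}
\lvert\langle\xi^\dagger,e_J\rangle\rvert\lesssim
\begin{cases}
2^{(1-2\nu)J}\delta&\text{ if }\nu>1/2,\\
(N-J+1)\delta&\text{ if }\nu=1/2.
\end{cases}
\end{equation}
The first bound follows from~\eqref{eq:key2}. For the second one, we write
$\xi^\dagger=F^*\omega$, so that
$\langle\xi^\dagger,e_J\rangle=\langle\omega,Q_{\ge J}Fe\rangle$, and
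use~\eqref{eq:compare} and~\eqref{eq:res}. If $q=\infty$, then $\kappa=1$, and
the claim follows from~\eqref{eq:key} with $J=0$.

Now let $q<\infty$ and $\beta:=1/(1+2\nu(q-1))$. Then $0<\beta\le1/q$ and
\begin{equation}\label{eq:beta}
1+(2\nu-1)\beta=\kappa,\qquad 1-\beta=\kappa\,(1-1/q).
\end{equation}
Fix $0<\varepsilon\le1$ with $c\gamma(\tau+1)\varepsilon\le1/2$, and let $J$ be
the integer with
\[
\tfrac12\varepsilon\delta^{-\beta}<2^J\le\varepsilon\delta^{-\beta}.
\]
For small $\delta$ we have $0\le J\le N$. If $\nu=1/2$, then $\beta=1/q$ and
$2^{N-J}\le4/\varepsilon$. In both cases of~\eqref{eq:hightail}, the right hand
side is therefore of order $\delta^\kappa$. We now obtain from~\eqref{eq:key},
\eqref{eq:pq}, and~\eqref{eq:beta} that
\[
D\le\tfrac12(\delta^\kappa)^{1-1/q}D^{1/q}+C\delta^\kappa
\le\tfrac12(\delta^\kappa+D)+C\delta^\kappa
\]
for some constant $C$. Hence $D\le(1+2C)\delta^\kappa$.
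\end{proof}

\begin{remark}\label{re:universal}
The choice $N=N_1(\delta)=\lceil\log_2(1/\delta)\rceil$ is admissible in
Theorems~\ref{th:low} and~\ref{th:high} for all $p$ and $q$ and all $\nu\ne1/2$.
For $\nu=1/2$, the estimates~\eqref{eq:key} and~\eqref{eq:hightail} with $J=0$
still give $D\lesssim\delta\log(1/\delta)$ for this choice.
\end{remark}

For quadratic regularisation, conditions of the form~\eqref{eq:tail} are known
to characterise H\"older rates below the saturation level~\cite{Neu97}. The next
result is an analogue for non-quadratic terms without an upper bound on $\nu$.

\begin{theorem}\label{th:converse}
Let $U$ and $V$ be Hilbert spaces, let $\Reg$ be locally $2$-convex and locally
$2$-coconvex, and let $N=N_1(\delta)$. For $\nu>0$, $\nu\ne1/2$, the estimate
\[
\D^{\rm sym}_{\xi^\delta,\xi^\dagger}(u^\delta,u^\dagger)\lesssim\delta^{\frac{4\nu}{1+2\nu}}
\]
holds for all data and all regularised solutions, if and only if $\xi^\dagger$
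satisfies~\eqref{eq:tail}.
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma~\ref{le:spectral} and Theorems~\ref{th:low}
and~\ref{th:high}. Conversely, the estimate and~\eqref{eq:pq} imply that
$\norm e$ and $\norm{\xi^\delta-\xi^\dagger}$ are bounded by
$C\delta^{2\nu/(1+2\nu)}$ for some $C>0$. For large $j$, choose
$\delta:=(2C\,2^{-j})^{1+2\nu}$ and $v^\delta:=v^\dagger$. Then $1\le j\le N$ and
\[
\norm{Q_{\ge j}(Fu^\delta-v^\delta)}\le2^{-j}\norm e\le\delta/2.
\]
Let $w\in\range P_{\ge j}$ with $\norm{Fw}\le\delta/2$. Adding $\pm w$ to
$u^\delta$ does not affect the bands below $j$, and it leaves the residual in
the other bands bounded by $\delta$. Thus $u^\delta\pm w\in K_r$,
and~\eqref{eq:VI} shows that $P_{\ge j}\xi^\delta=0$. Consequently,
\[
\norm{P_{\ge j}\xi^\dagger}\le\norm{\xi^\delta-\xi^\dagger}
\le C(2C)^{2\nu}4^{-\nu j}.\qedhere
\]
\end{proof}

\section{Optimality of the rates}

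By a \emph{reconstruction method} for a given problem we mean an arbitrary map
$\mathcal A\colon V\times(0,\infty)\to U$ that assigns an approximate solution
to the data and the noise level. The following lower bounds hold for the
one-sided Bregman distance, and thus also for the symmetric one.

\begin{theorem}\label{th:lower}
Let $2\le p,q<\infty$ and $\nu>0$. There exist a compact, injective operator $F$
on $U=V=\ell^2$ and a continuous, convex, and coercive functional $\Reg\ge0$
that is locally $p$-convex and locally $q$-coconvex, such that the following
holds for every reconstruction method $\mathcal A$.
\begin{enumerate}
\item[(a)] For every $0<\delta<1$ there are $u^\dagger$ with subgradient
$\xi^\dagger=(F^*F)^\nu w$, $\norm w=1$, and data $v^\delta$ with noise level
$\delta$ such that
\[
\D_{\xi^\dagger}(\mathcal A(v^\delta,\delta),u^\dagger)\ge\tfrac14\delta^{\kappa(\nu)}.
\]
\item[(b)] There are a single $u^\dagger$ with subgradient
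$0\ne\xi^\dagger\in\bigcap_{0<\mu<\nu}\range(F^*F)^\mu$, a constant $c_0>0$, and
data $v_k$ with noise levels $\delta_k\to0$ such that
\[
\D_{\xi^\dagger}(\mathcal A(v_k,\delta_k),u^\dagger)\ge c_0\delta_k^{\kappa(\nu)}
\qquad\text{ for all }k.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $s:=p$ if $\nu\le1/2$ and $s:=q_*$ else. Then $q_*\le s\le p$ and
$\kappa:=\kappa(\nu)=2\nu s/(s-1+2\nu)$. For $k\ge1$ we set
\[
d_k:=2^{-k},\qquad a_k:=d_k^{1/s}\le d_k^{1/p},\qquad
b_k:=d_k^{1-1/s}\le d_k^{1/q}.
\]
Let $\phi_k$ be the even convex function with $\phi_k(0)=0$ and
\[
\phi_k'(t)=\begin{cases}
b_kt/a_k&\text{ if }0\le t\le a_k,\\
b_k+t-a_k&\text{ if }t\ge a_k,
\end{cases}
\]
and let $\Reg(u):=\sum_k\phi_k(u_k)$. We have
$\lvert\phi_k'(t)-t\rvert\le\lvert a_k-b_k\rvert$, and these bounds are square
summable. Hence $\lvert\Reg(u)-\frac12\norm u^2\rvert\le C\norm u$, and $\Reg$ is
continuous and coercive. Its only subgradient at $u$ is
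$\xi=(\phi_k'(u_k))_k$, which stays bounded on bounded sets.

We next verify the convexity properties. Let $u\ne\tilde u$ have the
subgradients $\xi$ and $\tilde\xi$, and let
$\Delta:=\langle\tilde\xi-\xi,\tilde u-u\rangle>0$. The interval between $u_k$
and $\tilde u_k$ has a part of length $a_k\theta_k$ in $[-a_k,a_k]$, where
$0\le\theta_k\le2$, and a remainder of length $y_k$. Then
\[
\lvert\tilde u_k-u_k\rvert=a_k\theta_k+y_k,\qquad
\lvert\tilde\xi_k-\xi_k\rvert=b_k\theta_k+y_k,\qquad
\Delta\ge\sum_k(d_k\theta_k^2+y_k^2).
\]
For $t\in\{p,q\}$ we have $2/t\le1$ and therefore
\[
\sum_kd_k^{2/t}\theta_k^2
\le\Delta^{2/t-1}\sum_{d_k>\Delta}d_k\theta_k^2+4\sum_{d_k\le\Delta}d_k^{2/t}
\le C^2\Delta^{2/t},
\]
with $C$ depending only on $p$ and $q$. It follows that
\[
\norm{\tilde u-u}\le C\Delta^{1/p}+\Delta^{1/2}
\qquad\text{ and }\qquad
\norm{\tilde\xi-\xi}\le C\Delta^{1/q}+\Delta^{1/2}.
\]
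If $u$ and $\tilde u$ lie in a fixed ball, then $\Delta$ is bounded, and both
$\norm{\tilde u-u}^p$ and $\norm{\tilde\xi-\xi}^q$ are at most a constant
multiple of $\Delta$. The second bound is the local $q$-coconvexity. The first
one gives the local $p$-convexity, because
\[
\D_\xi(u+h,u)=\int_0^1\langle\nabla\Reg(u+th)-\nabla\Reg(u),h\rangle\,dt.
\]

Denote by $f_k$ the unit vectors of $\ell^2$ and define
$Ff_k:=b_k^{1/(2\nu)}f_k$. Then
\[
(F^*F)^\nu f_k=b_kf_k\qquad\text{ and }\qquad F(a_kf_k)=d_k^{1/\kappa}f_k.
\]
The Bregman distance for $\Reg$ is the sum of those for the functions $\phi_k$,
and each of these grows as its argument moves away from the base point. As the
Bregman distance for $\phi_k$ between $0$ and $\pm a_k$ equals $d_k/2$, we have
\begin{equation}\label{eq:sign}
\D_{\xi^\dagger}(u,u^\dagger)\ge d_k/2
\qquad\text{ if }\lvert u_k^\dagger\rvert=a_k\text{ and }u_ku_k^\dagger\le0.
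\end{equation}

For (a), let $k$ be minimal with $d_k\le\delta^\kappa$, so that
$d_k>\delta^\kappa/2$. The data $v^\delta=0$ have noise level $\delta$ for both
elements $u^\dagger=\pm a_kf_k$, whose subgradients are $\pm(F^*F)^\nu f_k$.
For one of the signs, \eqref{eq:sign} applies to $u=\mathcal A(0,\delta)$.

For (b), let $\delta_k^2:=\sum_{i\ge k}d_i^{2/\kappa}$, so that $\delta_k^\kappa$
is a fixed multiple of $d_k$. We define signs $\sigma_k\in\{\pm1\}$ recursively.
Given $\sigma_1,\dots,\sigma_{k-1}$, let
$v_k:=\sum_{i<k}\sigma_id_i^{1/\kappa}f_i$, and choose $\sigma_k$ such that
$\sigma_k\langle\mathcal A(v_k,\delta_k),f_k\rangle\le0$. Then
$u^\dagger:=\sum_k\sigma_ka_kf_k$ satisfies $\norm{Fu^\dagger-v_k}=\delta_k$,
and~\eqref{eq:sign} gives the lower bound. Finally,
$\xi^\dagger=\sum_k\sigma_kb_kf_k$ lies in $\range(F^*F)^\mu$ for $\mu<\nu$,
because the numbers $b_k^{1-\mu/\nu}$ are square summable.
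\end{proof}

\begin{remark}
Part (a) shows that the order $\delta^{\kappa(\nu)}$ is optimal in the minimax
sense. Part (b), applied with an exponent slightly larger than $\nu$, shows that
$\kappa(\nu)$ cannot be increased even if the constant may depend on
$u^\dagger$ in an arbitrary way. Letting $p$ or $q$ tend to infinity, we see that
the exponents $2\nu$ and $1$ are optimal if the respective assumption is absent.
In particular, the three exponents of~\cite{Gra20} are sharp for $p,q\ge2$.
These statements concern the whole class of problems; a particular pair
$(F,\Reg)$ may admit faster rates.
\end{remark}

We now show why the functional~\eqref{eq:func} had to be modified. Consider a
rule that assigns a reconstruction method to each problem $(U,V,F,\Reg)$ on
Hilbert spaces with injective $F$. We call the rule \emph{invariant}, if the
method does not change when the inner product on $U$ is replaced by an
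equivalent one. The functional~\eqref{eq:func} and the Bregman iteration based
on it do not refer to this inner product. They are therefore invariant whenever
the regularisation parameters and the number of steps are determined from
$\delta$, the residuals, and the values of $\Reg$. This includes all a priori
choices $\alpha=\alpha(\delta)$ and the discrepancy principle.

\begin{theorem}\label{th:saturation}
Let $2\le p,q<\infty$ and $\lambda>\kappa(1)=2q/(2q-1)$. For every invariant
rule there exist a problem on Hilbert spaces with a locally $p$-convex and locally
$q$-coconvex regularisation term, a solution $u^\dagger$ whose subgradient
satisfies
\[
\xi^\dagger=(F^*F)^\nu\xi^\dagger\qquad\text{ for all }\nu>0,
\]
and data $v_k$ with noise levels $\delta_k\to0$, such that the method
$\mathcal A$ assigned to this problem satisfies
\[
\delta_k^{-\lambda}\,\D_{\xi^\dagger}(\mathcal A(v_k,\delta_k),u^\dagger)\to\infty.
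\]
\end{theorem}

\begin{proof}
Choose $\nu_0>1$ with $\kappa(\nu_0)<\lambda$. We take the problem from
Theorem~\ref{th:lower} for $\nu_0$ and apply part (b) to the method assigned to
it. This gives the asserted divergence for a solution with
$\xi^\dagger=F^*Fw$ and $Fw\ne0$. Define
$\pi(u):=\langle Fw,Fu\rangle/\norm{Fw}^2$ and
\[
[u,z]:=\langle u-\pi(u)w,\,z-\pi(z)w\rangle+\norm{Fw}^2\pi(u)\pi(z).
\]
Since $u\mapsto\pi(u)w$ is a bounded projection, this is an equivalent inner
product on $U$. Because $\pi(w)=1$, we have
\[
[w,z]=\langle Fw,Fz\rangle=\langle\xi^\dagger,z\rangle\qquad\text{ for all }z\in U.
\]
With respect to the new inner product, the subgradient at $u^\dagger$ is thus
represented by $w$, and the adjoint $F^\sharp$ of $F$ satisfies $F^\sharp Fw=w$.
Hence $w=(F^\sharp F)^\nu w$ for all $\nu>0$. The change of the inner product
preserves the Bregman distances and affects only the constants in
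Definition~\ref{de:convex}. By invariance, it does not change the
reconstructions either.
\end{proof}

\section{Convergence rates for non-linear problems}

Let now $U$ and $V$ be Hilbert spaces, and let $F\colon\domain F\to V$ be weakly
sequentially continuous and Fr\'echet differentiable. We assume that
$\domain F\subset U$ is closed and convex and contains $u^\dagger$ in its
interior. We write $v^\dagger=F(u^\dagger)$, $A:=F'(u^\dagger)$, and
$\D(u):=\D_{\xi^\dagger}(u,u^\dagger)$. We suppose that there are
$L,m,M>0$ and $2\le q<\infty$ with
\begin{align}
\norm{F'(u)-A}&\le L\norm{u-u^\dagger}&&\text{ for all }u\in\domain F,\label{eq:N1}\\
\D(u)&\ge\tfrac m2\norm{u-u^\dagger}^2&&\text{ if }\Reg(u)\le\Reg(u^\dagger),\label{eq:N2}\\
\D(u)&\le M\norm{u-u^\dagger}^{q_*}&&\text{ for all $u$ near }u^\dagger.\label{eq:N3}
\end{align}
Condition~\eqref{eq:N2} follows from local $2$-convexity.
Condition~\eqref{eq:N3} holds if $\Reg$ is continuous at $u^\dagger$ and locally
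$q$-coconvex, as the symmetric Bregman distance $\Delta\ge\D(u)$ between $u$ and
$u^\dagger$ then satisfies $\Delta\le C\Delta^{1/q}\norm{u-u^\dagger}$.

The spectral bands of $A$ are not available. We therefore take those of the
derivative at a previous reconstruction, in a similar way as spectral filters
are updated in regularised Gauss--Newton methods~\cite{BakKok}. Let
$N=N_2(\delta)$ and define
\begin{equation}\label{eq:iter}
\begin{aligned}
u_0&\in\argmin\bigl\{\Reg(u):u\in\domain F,\ \norm{F(u)-v^\delta}\le\tau\delta\bigr\},\\
u_{k+1}&\in\argmin\bigl\{\Reg(u):u\in\domain F,\ \norm{F(u)-v^\delta}_{N,k}\le\tau\delta\bigr\},
\end{aligned}
\end{equation}
where $\norm{\cdot}_{N,k}$ is the norm~\eqref{eq:norm} for the spectral bands of
$F'(u_k)$. The feasible sets are weakly sequentially closed and contain
$u^\dagger$. Thus minimisers exist, and $\Reg(u_k)\le\Reg(u^\dagger)$.

We need the following version of Wedin's perturbation bound~\cite{Wed}.
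Superscripts indicate the operator to which the spectral bands belong.

\begin{lemma}\label{le:wedin}
Let $A,B\colon U\to V$ be bounded and linear, and let $i\ge0$ and $j\ge i+2$. Then
\[
\norm{Q^B_{\ge j}Q^A_i}\le2^{i+2}\norm{A-B}.
\]
\end{lemma}

\begin{proof}
Let $x:=\norm{Q^B_{\ge j}Q^A_i}$ and $y:=\norm{P^B_{\ge j}P^A_i}$.
By~\eqref{eq:spectral},
\[
Q^B_{\ge j}Q^A_i=Q^B_{\ge j}(A-B)G^A_i+(Q^B_{\ge j}B)(P^B_{\ge j}P^A_i)G^A_i,
\]
and hence $x\le2^{i+1}\norm{A-B}+y/2$. The same argument for $A^*$ and $B^*$
gives this inequality with $x$ and $y$ interchanged. Together they imply the claim.
\end{proof}

Recall that $\range(A^*A)^\nu=A^*\range(AA^*)^{\nu-1/2}$ for $\nu>1/2$. The
hypothesis of the next theorem is thus~\eqref{eq:source} for the operator $A$,
together with the usual smallness condition.

\begin{theorem}\label{th:nonlinear}
Assume that~\eqref{eq:N1}--\eqref{eq:N3} hold and that, for some $\nu>1/2$,
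\[
\xi^\dagger=A^*\omega^\dagger\qquad\text{ with }\qquad
\omega^\dagger\in\range(AA^*)^{\nu-1/2}
\quad\text{ and }\quad L\norm{\omega^\dagger}<m.
\]
Then the elements~\eqref{eq:iter} satisfy
\[
\D_{\xi^\dagger}(u_k,u^\dagger)\lesssim\delta^{\frac{2\nu q}{1+2\nu(q-1)}}
\qquad\text{ uniformly for }\qquad k\ge\log_2\log_2(1/\delta).
\]
\end{theorem}

\begin{proof}
Let $\kappa$ and $\beta$ be as in the proof of Theorem~\ref{th:high}. Under the
present assumptions, $0<\beta<1/2$ and $1<\kappa<2$. With
$J:=\lfloor\beta\log_2(1/\delta)\rfloor\le N$, we obtain from~\eqref{eq:beta} that
\begin{equation}\label{eq:J}
2^J\delta\le\delta^{\kappa/q_*}\le\delta^{\kappa/2}
\qquad\text{ and }\qquad2^{(1-2\nu)J}\delta\lesssim\delta^\kappa.
\end{equation}
By~\eqref{eq:N1}, the remainder $r(u):=F(u)-v^\dagger-A(u-u^\dagger)$ satisfies
$\norm{r(u)}\le\frac L2\norm{u-u^\dagger}^2$. With
$\ell:=L\norm{\omega^\dagger}/m<1$ and~\eqref{eq:N2}, this gives
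\begin{equation}\label{eq:rem}
\lvert\langle\omega^\dagger,r(u_k)\rangle\rvert\le\ell\,\D(u_k)
\qquad\text{ for all }k.
\end{equation}
In particular, as in~\cite{ResSch},
\[
\D(u_0)\le-\langle\omega^\dagger,A(u_0-u^\dagger)\rangle
\le(\tau+1)\norm{\omega^\dagger}\delta+\ell\,\D(u_0),
\]
and thus $\D(u_0)\le C_0\delta$ for some $C_0\ge1$.

Assume now that $\D(u_k)\le C_0\delta$ for some $k$. All constants below, and
the required smallness of $\delta$, are independent of $k$. Let $B:=F'(u_k)$ and
$\varepsilon:=\norm{A-B}$. Then
\begin{equation}\label{eq:eps}
\varepsilon\lesssim\D(u_k)^{1/2}\lesssim\delta^{1/2}\lesssim2^{-N}.
\end{equation}
We will show that
\begin{equation}\label{eq:step}
\D(u_{k+1})\lesssim E:=\delta^\kappa+\varepsilon\delta^{\kappa/2}.
\end{equation}
Note that $E\lesssim\delta^{(1+\kappa)/2}=o(\delta)$. Bands without superscript
and the norm $\norm{\cdot}_N$ refer to $B$ from now on.

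We first estimate the source element in these bands. We have
$\norm{Q^A_{\ge i}\omega^\dagger}\lesssim2^{(1-2\nu)i}$ for all $i$. For
$1\le j\le N$, we write
$\omega^\dagger=Q^A_{\ge j-1}\omega^\dagger+\sum_{i\le j-2}Q^A_i\omega^\dagger$
and obtain from Lemma~\ref{le:wedin} and~\eqref{eq:eps} that
\[
\norm{Q_{\ge j}\omega^\dagger}
\lesssim2^{(1-2\nu)j}+\varepsilon\sum_{i<N}2^{(2-2\nu)i}
\lesssim2^{(1-2\nu)j}+N\bigl(\varepsilon+2^{(1-2\nu)N}\bigr).
\]
This bound is trivial for $j=0$. Since $J/N\to2\beta\in(0,1)$ as $\delta\to0$, we
have $N^2\lesssim2^J$ and $N^2\lesssim2^{(2\nu-1)(N-J)}$. Therefore
\[
T_i:=\sum_{j=i}^N\norm{Q_{\ge j}\omega^\dagger}
\lesssim2^{(1-2\nu)i}+\varepsilon2^J\qquad\text{ for }0\le i\le J.
\]
In view of~\eqref{eq:J} and~\eqref{eq:eps}, this shows that
\begin{equation}\label{eq:T}
T_0\lesssim1\qquad\text{ and }\qquad\delta\,T_J\lesssim E.
\end{equation}

Next we construct a feasible comparison element. Let $u:=u_{k+1}$,
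$y:=F(u)-v^\dagger$, and $h:=\sum_{j<J}G_jQ_jy$. Then
$\norm y_N\le(\tau+1)\delta$, $Bh=Q_{<J}y$, and $\norm h\lesssim2^J\delta$.
By~\eqref{eq:J},
\[
\norm h^{q_*}\lesssim E\qquad\text{ and }\qquad
\eta:=\varepsilon\norm h+\tfrac L2\norm h^2\lesssim E.
\]
For small $\delta$ we thus have $\theta:=\eta/((\tau-1)\delta)\le1$, and
$z:=u^\dagger+(1-\theta)h$ lies in $\domain F$ and in the neighbourhood
from~\eqref{eq:N3}. Moreover,
\begin{align*}
F(z)-v^\delta={}&(1-\theta)\bigl(Q_{<J}(F(u)-v^\delta)+Q_{\ge J}(v^\dagger-v^\delta)\bigr)
+\theta(v^\dagger-v^\delta)\\
&+(1-\theta)(A-B)h+r(z).
\end{align*}
With~\eqref{eq:splice} we obtain
\[
\norm{F(z)-v^\delta}_N\le(1-\theta)\tau\delta+\theta\delta+\eta=\tau\delta.
\]
Hence $\Reg(u)\le\Reg(z)$, which can be rewritten as
\[
\D(u)\le\D(z)+\langle\omega^\dagger,A(z-u)\rangle.
\]
Here
\[
A(z-u)=-Q_{\ge J}y-\theta Q_{<J}y+(1-\theta)(A-B)h+r(u).
\]
We estimate the first two terms band by band and use~\eqref{eq:N3}
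and~\eqref{eq:rem}. This yields
\[
(1-\ell)\D(u)\le M\norm h^{q_*}+(\tau+1)\delta\,(T_J+\theta T_0)
+\norm{\omega^\dagger}\,\eta.
\]
Because of~\eqref{eq:T} and $\theta\delta\lesssim\eta$, the right hand side is of
order $E$, and~\eqref{eq:step} is proved.

As $E=o(\delta)$, we get $\D(u_{k+1})\le C_0\delta$ for small $\delta$. By
induction, \eqref{eq:eps} and~\eqref{eq:step} hold for all $k$. The numbers
$x_k:=\max\{1,\delta^{-\kappa}\D(u_k)\}$ thus satisfy $x_{k+1}\le C_1x_k^{1/2}$
for some $C_1\ge1$, and $x_0\le C_0/\delta$. It follows that
\[
x_k\le C_1^2(C_0/\delta)^{2^{-k}}\le2C_0C_1^2
\qquad\text{ if }2^k\ge\log_2(1/\delta).\qedhere
\]
\end{proof}

\begin{remark}
Neither the scheme~\eqref{eq:iter} nor the number of steps depends on $\nu$,
$q$, $L$, or $m$. For $q=2$, we obtain from~\eqref{eq:N2} the rate
$\norm{u_k-u^\dagger}\lesssim\delta^{2\nu/(1+2\nu)}$ for all $\nu>1/2$, whereas
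the enhanced rates of~\cite{Neu09,NHHKT} end at the order $\delta^{2/3}$ in the
norm. As in the usual theory of non-linear Tikhonov regularisation, the result
concerns global minimisers.
\end{remark}

\section{Examples}

We illustrate the results with three regularisation terms. In each case
$F$ is linear and $N=N_q(\delta)$.

\subsection{Huber regularisation}

Let $U=\ell^2$, let $V$ be a Hilbert space, and let $\Reg(u)=\sum_i\phi(u_i)$,
where $\phi(0)=0$ and $\phi'(t)=\max\{-1,\min\{t,1\}\}$. This term is coercive.
It is $2$-coconvex, since $\phi'$ is non-decreasing with Lipschitz constant one.
If $(\phi'(u_i^\dagger))_i\in\range(F^*F)^\nu$, then Theorem~\ref{th:main} with
$p=\infty$ and $q=2$ gives
\[
\D^{\rm sym}_{\xi^\delta,\xi^\dagger}(u^\delta,u^\dagger)\lesssim
\begin{cases}
\delta^{2\nu}&\text{ if }0<\nu\le1/2,\\
\delta^{\frac{4\nu}{1+2\nu}}&\text{ if }1/2\le\nu<\infty.
\end{cases}
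\]
Exponents arbitrarily close to $2$ thus occur for a term that is neither strictly
convex nor twice differentiable.

\subsection{Smoothed total variation regularisation}

Let $\Omega$ be a bounded domain, $U=H^1(\Omega)$, $V$ a Hilbert space, and
\[
\Reg(u)=\int_\Omega\sqrt{\lvert\nabla u\rvert^2+\varepsilon^2}\,dx
+\frac\mu2\norm u_{H^1}^2
\]
with fixed $\varepsilon,\mu>0$. This term is strongly convex and has a Lipschitz
continuous gradient, so that $p=q=2$. Condition~\eqref{eq:source} therefore
implies
\[
\norm{u^\delta-u^\dagger}_{H^1}\lesssim\delta^{\frac{2\nu}{1+2\nu}}
\qquad\text{ for all }0<\nu<\infty.
\]
This is the full scale of rates of the quadratic theory. The assumptions on
$\Reg$ in Theorems~\ref{th:converse} and~\ref{th:nonlinear} are satisfied as well.

\subsection{$L^s$-regularisation}

For an example in Banach spaces, let $U=V=L^s(\mathbb T)$ on the circle
$\mathbb T$ with $1<s<\infty$, and let $\Reg(u)=\frac1s\norm u_{L^s}^s$. With
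respect to the norm of $L^s$, this term is locally $p$-convex and locally
$q$-coconvex for $p=\max\{s,2\}$ and $q=\max\{s_*,2\}$ (see~\cite{XuRoa}). Let $F$
be the convolution with Fourier multiplier $(1+\lvert n\rvert)^{-a}$, $a>0$.

We take for $Q_j$ the Fourier projection onto the frequencies $n$ with
$(1+\lvert n\rvert)^{-a}\in I_j$, and $G_j:=F^{-1}Q_j$. The multipliers of $Q_j$,
$Q_{\ge j}$, $2^{-j}G_j$, and $2^jQ_jF$ are uniformly bounded and of uniformly
bounded variation. By M.~Riesz' theorem, the partial sum operators of Fourier
series are uniformly bounded on $L^s$, and summation by parts gives the same for
these four families. After the renorming of $V$ from Remark~\ref{re:renorm}, we
thus have a band system.

With $\omega_j=G_j^*\xi^\dagger$, condition~\eqref{eq:bandsource} holds as soon as
$\xi^\dagger=\lvert u^\dagger\rvert^{s-2}u^\dagger$ satisfies
$\sup_j4^{\nu j}\norm{Q_j\xi^\dagger}_{L^{s_*}}<\infty$, that is, belongs to the
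Besov space $B^{2a\nu}_{s_*,\infty}(\mathbb T)$. For every $\nu>1/2$ we then obtain
\[
\D^{\rm sym}_{\xi^\delta,\xi^\dagger}(u^\delta,u^\dagger)\lesssim
\begin{cases}
\delta^{\frac{2\nu s}{s-1+2\nu}}&\text{ if }1<s\le2,\\
\delta^{\frac{4\nu}{1+2\nu}}&\text{ if }2\le s<\infty.
\end{cases}
\]

\section{Conclusion}

We have shown that a fractional source condition on the subgradient leads to the
rate $\delta^{\kappa(\nu)}$ for every $\nu>0$, and that this rate is optimal for
$p,q\ge2$. It is attained without knowledge of $\nu$, once the discrepancy
principle is imposed separately on dyadic spectral bands. The standard Tikhonov
functional cannot exploit an exponent $\nu>1$ in general, because it does not
depend on the inner product on $U$, while the source condition does.

The faster rates have a price, as the method needs the spectral projections of
$F$ for the singular values above $2^{-N}$, or another band system. In Banach
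spaces, the existence of such a system is an assumption, and it would be useful
to replace it by smooth filters or frames. We also do not know whether the
logarithm in Remark~\ref{re:universal} can be avoided by a similarity term that
is independent of $q$. Finally, the result for non-linear operators relies on
$2$-convexity, and the case $p>2$ remains open.

\end{document}
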